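# Guidance Instead of Mixing: Sharp Thresholds and Exact Conditional Sampling for LanPaint with a Finite Inner Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

LanPaint (Zheng, Lan and Wang, 2025) inpaints with a pretrained diffusion model by running Langevin dynamics under a bidirectional guided (BiG) score. Its exactness guarantee assumes that this inner loop converges, and the conclusion is the same for every guidance scale $\lambda$. Yet the method is run with five inner iterations and $\lambda=8$. We determine what $\lambda$ achieves when the inner loop does not converge, for the continuous-time sampler with exact scores. (1) Trapping has a sharp threshold. If the mask reveals a fraction $\rho$ of the squared difference between valid and invalid images, and inner and outer time are balanced, an observation of probability $q$ is matched with probability exactly $q^{(1-(1+\lambda)\rho)_+}$. (2) However short the inner loop, the sampler becomes exact at every noise level as $\lambda\to\infty$, provided the observation is an extreme point at which the conditional law is continuous. For finite alphabets, extremality is also necessary. (3) For balanced time, we find the worst-case total variation error up to universal constants. None of the results assumes log-concavity or mixing.

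## 1 Introduction

A diffusion model provides the score of a joint law $p(x,y)$ at every noise level (Song et al., 2021). Inpainting needs the score of the conditional law $p(x\mid y_o)$, where $x$ is hidden and $y_o$ is observed. Training-free methods must do without it.

Langevin methods such as RePaint (Lugmayr et al., 2022) and TFG (Cornwall et al., 2024) keep the known pixels near the observation and let the hidden pixels equilibrate. LanPaint (Zheng et al., 2025) adds a feedback term of strength $\lambda$ to the known pixels. Its authors argue that the sampler is exact at zero noise if the inner loop converges. They also show experimentally that the feedback reduces trapping at incorrect modes.

These two findings concern different regimes. The exactness argument gives no reason to prefer $\lambda=8$ to $\lambda=0$, and the experiments use too few iterations to presume equilibrium on multimodal data. This leaves a question:

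<p align="center"><i>Can bidirectional guidance take the place of Langevin convergence?</i></p>

Experience with ordinary guidance suggests that it cannot, because large scales distort the target (Chidambaram et al., 2024). We show that the BiG score behaves differently, through two results. (1) *A trapping threshold.* Above an explicit value of $\lambda$, the sampler matches the observation almost surely. Below it, the failure probability can be arbitrarily close to one. (2) *Exactness without mixing.* For binary, one-hot and other extreme observations, large $\lambda$ recovers the missing conditional score itself. We give matching upper and lower bounds on the rate.

## 2 Related Works

### 2.1 Guarantees for Training-Free Conditional Sampling

**Structured priors and particles.** Rout et al. (2023) prove recovery for a corrected RePaint on linear subspaces. Xun et al. (2025) treat locally log-concave priors. Particle methods become exact as the number of particles grows (Wu et al., 2023). Our results concern one trajectory and allow arbitrary multimodality.

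**Replacement.** The closest error analysis is by Aghapour et al. (2026). They study the sampler that uses the exact conditional drift on the known pixels and the unconditional drift elsewhere, which is the case $b=\kappa=1$ of Eq. 2 below. They bound its pathwise KL error by a conditional mutual information. They also obtain small errors for separated mixtures, starting from an equilibrated Langevin phase at low noise. Our bounds start from pure noise and tend to zero without such a phase.

**Tilting.** Moitra et al. (2026) observe that a linear tilt of $p$ can be sampled by shifting the argument of the score. Conditioning on a vertex is a limit of such tilts, so its tractability is not new when a separating direction is supplied. We show that LanPaint finds a suitable shift by itself, and we determine its error. General posterior sampling is computationally hard (Gupta et al., 2024; Moitra et al., 2026).

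### 2.2 Theory of Guidance

Li and Jiao (2025) use a martingale built from the classifier probability to show that ordinary guidance lowers its expected reciprocal. Cao et al. (2026) study when guided samples approach the target support. Both assume access to the full conditional score, which inpainting lacks. Our proof of Theorem 4.1 adapts the martingale idea to guidance that acts on only some coordinates.

We also use the Itô calculus of stochastic localization (Eldan, 2013; Montanari, 2023). The energy in Appendix C is modeled on fictitious play (Monderer and Shapley, 1996). The growth bound in Appendix D follows the pattern of the perceptron argument (Novikoff, 1962).

## 3 Background

### 3.1 Denoiser and BiG Score

Let $p$ be a law on images $z=(x,y)$ with compact support $K$. We translate coordinates so that **$y_o=0$**, and write $P(x,y)=(0,y)$. In variance-exploding notation, the posterior and the denoiser at noise level $\sigma$ are

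$$\nu(d\zeta)\propto e^{-|z-\zeta|^2/2\sigma^2}p(d\zeta),\qquad m=(m_x,m_y)=\int\zeta\,\nu(d\zeta).$$

The score is $s=(m-z)/\sigma^2$. LanPaint's inner loop drives $x$ by $s_x$, and drives $y$ by the BiG score

$$g_\lambda=-(1+\lambda)\frac{y}{\sigma^2}-\lambda s_y=-\frac{y+\lambda m_y}{\sigma^2},\qquad \lambda\ge-1. \tag{1}$$

We write $p_o$ for the conditional law given $y=0$, and $\nu^o,m^o$ for its posterior and denoiser.

### 3.2 LanPaint with a Finite Inner Loop

Put $u=-\log\sigma$. The outer ODE step is $dz=(m-z)\,du$. Suppose that each outer step is accompanied by inner Langevin time $\kappa\sigma^2du$, with $\kappa>0$. Adding the two increments gives

$$dz=(1+\kappa)(m-bPm-z)\,du+\sqrt{2\kappa}\,\sigma\,dW,\qquad b=\frac{\kappa(1+\lambda)}{1+\kappa}. \tag{2}$$

We take this SDE as the definition of the sampler. Five inner steps of size $0.15\sigma^2$ per outer step $\Delta u$ correspond to $\kappa=0.75/\Delta u$. A converged inner loop corresponds to $\kappa\to\infty$.

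The value $b=0$ gives unconditional sampling, and $b=1$ gives the Replace method. Without guidance ($\lambda=0$), we have $b<1$ for every $\kappa$.

**The balanced sampler.** When $\kappa=1$, the ODE and Langevin steps combine into the usual reverse SDE with an extra drift. In the variables $t=\sigma^{-2}$ and $Z=tz$, Eq. 2 becomes

$$dZ=(m-bPm)\,dt+dB,\qquad b=\frac{1+\lambda}{2},\qquad \nu_t(d\zeta)\propto e^{Z_t\cdot\zeta-t|\zeta|^2/2}p(d\zeta). \tag{3}$$

The *balanced sampler* is Eq. 3 started at infinite noise, that is, from $Z_0=0$.

### 3.3 Geometry of the Observation

Split the support into valid images $K_o=K\cap\{y=0\}$ and invalid images $K_\times=K\setminus K_o$. Assume both are nonempty, and let $\mathcal D=\operatorname{conv}K_\times-\operatorname{conv}K_o$. Define the *margin* and the *visible fractions* by

$$\gamma=\inf_{h\in\mathcal D}|Ph|,\qquad \rho_-=\inf_{0\ne h\in\mathcal D}\frac{|Ph|^2}{|h|^2},\qquad \rho_+=\sup_{0\ne h\in\mathcal D}\frac{|Ph|^2}{|h|^2}.$$

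If $K$ has diameter at most $\Delta$, then $\rho_-\ge\gamma^2/\Delta^2$.

When the known pixels take finitely many values, $\gamma>0$ means that $y_o$ is a vertex of their convex hull. Whenever $\gamma>0$, the set $K_o$ is relatively open in $K$. It is then the support of $p_o$, and we can define

$$q=p(K_o)\in(0,1),\qquad H=\log(1/q).$$

A run **succeeds** if $m$ converges, as $\sigma\to0$, to a point $\hat z\in K_o$. The state $z$ then converges to $\hat z$ as well, and $\hat z$ is the output. Otherwise the run is **trapped**.

## 4 Methodology

Assume for the moment that $\gamma>0$. Let $\pi=\nu(K_o)$ be the posterior probability of a valid image, and let $e=m-m^o$. Then $\nabla_z\log\pi=-e/\sigma^2$ and $e_y=m_y$. Eq. 1 therefore reads

$$g_\lambda=s_y+(1+\lambda)\nabla_y\log\pi .$$

Thus the BiG score is classifier guidance applied only to the known pixels. The hidden pixels receive no guidance, and their drift is wrong by $e_x$. But $|e_x|\le\Delta(1-\pi)$, so driving $\pi$ toward one through $y$ also repairs the drift of $x$.

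### 4.1 The Trapping Threshold

**Theorem 4.1 (Success Probability).** *If $\gamma>0$, the balanced sampler satisfies*

$$q^{(1-(1+\lambda)\rho_-)_+}\ \le\ \mathbb P(\text{success})\ \le\ q^{(1-(1+\lambda)\rho_+)_+}.$$

*In particular, it succeeds almost surely when $(1+\lambda)\rho_-\ge1$, however unlikely the observation.* (Proof in Appendix B)

The two bounds coincide when $\rho_-=\rho_+$. Guidance then lowers the exponent of $q$ linearly, from one for unconditional sampling to zero at the threshold.

In terms of $b$, the threshold is $2b\rho=1$. For observations with a unique completion, it persists for every length of the inner loop.

**Theorem 4.2 (Threshold for Every Inner Loop).** *Let $\kappa>0$, and start Eq. 2 at any noise level $\sigma_0$.*

*(a) Suppose that $K_o$ is a single point, which need not be an atom of $p$. If $2b\rho_->1$, the sampler succeeds almost surely from every initial state.*

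*(b) Let $p=q\delta_0+(1-q)\delta_h$ with $|Ph|^2=\rho|h|^2>0$, and start from the noised prior. If $2b\rho<1$, then for every $\varepsilon>0$,*

$$\mathbb P(\text{success})\le C_\varepsilon(1+\kappa)\,q^{\,1-2b\rho-\varepsilon},$$

*where $C_\varepsilon$ depends only on $\varepsilon$.* (Proof in Appendix C)

### 4.2 Exactness without Mixing

A successful sampler may still give the valid completions the wrong weights. To measure this, we compare it with the *oracle sampler*

$$dx=(1+\kappa)(m^o_x-x)\,du+\sqrt{2\kappa}\,\sigma\,dW^x. \tag{4}$$

This is the probability-flow ODE of $p_o$ plus its Langevin dynamics. It carries the noised conditional law $p_{\sigma_0}(x\mid y_o)$ to $p_\sigma(x\mid y_o)$ (Karras et al., 2022).

**Theorem 4.3 (Exactness at Large Guidance).** *Fix $\kappa>0$, a noise level $\sigma_0$, and an initial law under which $x\sim p_{\sigma_0}(x\mid y_o)$.*

*(a) Suppose that $y_o$ is an extreme point of the convex hull of the support of $y$, and that $\xi\mapsto p(dx\mid y=\xi)$ is weakly continuous at $y_o$. Fix $\sigma_1\in(0,\sigma_0)$. As $\lambda\to\infty$, the law of the path of $x$ down to level $\sigma_1$ converges to that of Eq. 4 in KL divergence. In particular, the law of $x$ at level $\sigma_1$ converges in total variation to $p_{\sigma_1}(x\mid y_o)$.*

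*(b) Let $\mathcal Y$ be finite, and let $y_o\in\mathcal Y$ not be a vertex of $\operatorname{conv}\mathcal Y$. There are a law $p$ with $y$ uniform on $\mathcal Y$ and a constant $c>0$ such that, for all small $\sigma_1$, this total variation distance is at least $c$ for every $\lambda$. The same holds if the known pixels follow any other adapted rule.* (Proof in Appendix D)

Continuity is automatic on a finite alphabet. Hence the vertices are exactly the observations for which guidance can replace mixing under every joint law. For the balanced sampler we can also identify the rate.

**Theorem 4.4 (Sharp Error Rate).** *Consider the balanced sampler with $\lambda>0$, on data with margin at least $\gamma>0$ and diameter at most $\Delta$. Put*

$$\Lambda=\frac{(1+\lambda)\gamma^2}{2\Delta^2}.$$

*(a) If $(1+\lambda)\rho_-\ge1$, then*

$$\mathrm{KL}\big(p_o\,\|\,\mathrm{Law}(\hat z)\big)\le\frac{1-\rho_-}{1-\rho_-+\lambda\rho_-}\,H.$$

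*(b) If $\Lambda\ge1$, then*

$$\mathrm{TV}\big(\mathrm{Law}(\hat z),p_o\big)\le4\,\frac{H+\log(1+\Lambda)}{\Lambda}.$$

*(c) There is a universal $c>0$ such that, for all parameter values with $\gamma\le\Delta/2$, $H\ge1$ and $\Lambda\ge1$, some three-point law in the plane has*

$$\mathrm{TV}\big(\mathrm{Law}(\hat z),p_o\big)\ge c\,\min\Big\{1,\frac{H+\log(1+\Lambda)}{\Lambda}\Big\}.$$

(Proof in Appendix E)

In the worst case there are therefore two guidance scales. Valid outputs require $\Lambda$ of order one, while correctly weighted outputs require $\Lambda\gg H$. The dimension does not appear, and the rarity of the observation enters only through its logarithm.

## 5 Solvable Benchmarks

The following examples are consequences of the theorems. We report no numerical experiments.

### 5.1 Memorized Images: The Threshold Is a Pixel Ratio

**Corollary 5.1.** *Let $p$ be uniform on $N\ge2$ independent standard Gaussian images in $\mathbb R^d$, and observe $k$ pixels of the first. Fix $\lambda$, and let $d\to\infty$ with $k/d\to\rho\in(0,1)$ and $\log N=o(d)$. With probability tending to one over the data, the balanced sampler has*

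$$\mathbb P(\text{success})=N^{-(1-(1+\lambda)\rho)_++o(1)},$$

*and it succeeds almost surely if $\lambda>(1-\rho)/\rho$.*

*Proof.* Let $z_1,\dots,z_N$ be the images before translation. Bernstein's inequality and a union bound give $z_i\cdot z_j/d=\delta_{ij}+o(1)$ and $Pz_i\cdot Pz_j/d=\rho\delta_{ij}+o(1)$, uniformly in $i,j$. Each $h\in\mathcal D$ equals $\sum_i a_iz_i$ with $\|a\|_1=2$ and $\|a\|_2\ge1$. Hence $|h|^2/d=\|a\|_2^2+o(1)$ and $|Ph|^2/d=\rho\|a\|_2^2+o(1)$. So $\gamma>0$ and $\rho_\pm\to\rho$, and Theorem 4.1 applies with $q=1/N$. ∎

The critical scale is the number of hidden pixels divided by the number of known pixels. For the outpainting mask of Zheng et al., $\rho=1/4$ and the threshold is $\lambda=3$. Replace succeeds with probability only $N^{-1/2+o(1)}$. By Theorem 4.2(a), their choice $\lambda=8$ succeeds in this model for every $\kappa>2/7$.

### 5.2 Binary and Token Data: Arbitrary Joint Laws

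Suppose images lie in $[-1,1]^d$ and the known part lies in $\{\pm1\}^k$. Every $\xi\ne y_o$ satisfies $(y_o-\xi)\cdot y_o\ge2$, so the margin is at least $2/\sqrt k$. We may therefore take $\Lambda=(1+\lambda)/(2kd)$.

The mean of $H$ over observations is at most $k\log2$. By Theorem 4.4(b), a scale $\lambda$ of order $kd\,(k+\log(1/\varepsilon))/\varepsilon$ gives mean error at most $\varepsilon$ for every joint law.

Theorem 4.3(a) also covers normalized continuous tokens with continuous conditional laws, since every point of a sphere is extreme.

### 5.3 Ablation: Inner Iterations without Guidance

Take the data of Theorem 4.2(b) with $\rho<1/2$. If $\lambda=0$, then $b<1$. Success with probability one half therefore requires

$$1+\kappa\ge c_\varepsilon\,e^{(1-2\rho-\varepsilon)H}.$$

With $\lambda=(1-\rho)/\rho$, the balanced sampler succeeds almost surely. A guidance scale independent of $H$ thus replaces an inner loop whose length is exponential in $H$.

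## Limitation and Future Work

We analyze continuous time and exact scores. Discretization and LanPaint's momentum solver are not covered. Strong guidance can move the known pixels to atypical inputs, where a learned score may be inaccurate.

Theorems 4.1 and 4.4 are proved only for $\kappa=1$. For other $\kappa$, we prove the threshold only when the completion is unique, and exactness without a rate. Interior observations, such as generic real-valued pixels under a full-dimensional prior, lie outside our exactness results. Theorem 4.3(b) shows that non-extreme observations require further assumptions.

## Appendix A: Basic Identities

The Jacobian of $m$ in $z$ is $\sigma^{-2}\operatorname{Cov}(\nu)$. Since $K$ is compact, Eqs. 2–4 have unique strong solutions.

**Posterior evolution.** Let $Z$ be an Itô process with identity diffusion matrix. The weight $\ell_t=e^{Z_t\cdot\zeta-t|\zeta|^2/2}$ satisfies $d\ell_t=\ell_t\,\zeta\cdot dZ$. Itô's quotient rule gives, for bounded $f$,

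$$d\nu_t(f)=\operatorname{Cov}_{\nu_t}(f,\zeta)\cdot(dZ-m\,dt). \tag{5}$$

The same formula holds for $\nu_t^o$, with $m^o$ in place of $m$.

Suppose $\gamma>0$, and put $w=1-\pi$. Let $m^\times$ be the posterior mean conditional on $K_\times$, and let $h_t=m^\times-m^o\in\mathcal D$. Then

$$e=wh_t,\qquad Pe=Pm,\qquad \gamma w\le|Pe|\le|e|\le\Delta w,\qquad \rho_-|e|^2\le|Pe|^2\le\rho_+|e|^2. \tag{6}$$

Also $\operatorname{Cov}_{\nu_t}(\mathbf 1_{K_o},\zeta)=-\pi e$. For the balanced sampler, Eq. 5 therefore gives

$$d\pi=\pi\big(b|Pe|^2\,dt-e\cdot dB\big),\qquad \pi_0=q. \tag{7}$$

**Removing the noise.** For any splitting of the initial state, the solution of Eq. 2 is $z=\bar z+\sigma G$, where

$$\bar z'=(1+\kappa)(m-bPm-\bar z),\qquad dG=-\kappa G\,du+\sqrt{2\kappa}\,dW. \tag{8}$$

Primes denote derivatives in $u$, and $u_i=-\log\sigma_i$. Unless stated otherwise, we take $\bar z(u_0)=0$. The Ornstein–Uhlenbeck process $G$ grows sublinearly, so $n:=\sigma G\to0$ almost surely.

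**Posterior concentration.** The posterior minimizes $\mu(|\zeta-z|^2)+2\sigma^2\mathrm{KL}(\mu\|p)$ over probability measures $\mu$. Compare it with $p$ conditioned on a ball around a point $z^*\in K$. This gives, for every $\delta>0$,

$$\nu(|\zeta-z|^2)\le(|z-z^*|+\delta)^2-2\sigma^2\log p\big(|\zeta-z^*|\le\delta\big). \tag{9}$$

In particular, if $z\to z^*$ and $\sigma\to0$, then $\nu\to\delta_{z^*}$ weakly. The same holds for $\nu^o$ when $z^*$ is in the support of $p_o$.

## Appendix B: Success Probability of the Balanced Sampler

### B.1 The Limit of $\pi$

For $a\in(0,1]$, Eq. 7 gives

$$d\pi^a=\frac a2\,\pi^a\big((1+\lambda)|Pe|^2-(1-a)|e|^2\big)dt-a\pi^ae\cdot dB. \tag{10}$$

With $a=1$, the process $\pi$ is a bounded submartingale. It therefore converges and has finite quadratic variation. By Eq. 6, that variation is at least $\gamma^2\int_0^\infty\pi^2(1-\pi)^2dt$. Hence $\pi_\infty\in\{0,1\}$ almost surely, and $\mathbb P(\pi_\infty=1)=\mathbb E\,\pi_\infty^a$ for every $a>0$.

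If $a\ge1-(1+\lambda)\rho_-$, the drift in Eq. 10 is nonnegative, so $\mathbb P(\pi_\infty=1)\ge q^a$. Taking the supremum over admissible $a$ gives the lower bound in Theorem 4.1 for this event.

If $(1+\lambda)\rho_+<1$, choose $a=1-(1+\lambda)\rho_+$. The drift is then nonpositive, which gives the upper bound. Otherwise the upper bound is trivial.

### B.2 Success Is the Event $\pi_\infty=1$

If $\pi\to0$, then $\liminf|Pm|\ge\gamma$, so the run is trapped.

Now work on the event $\pi\to1$. Eq. 7 gives

$$d\log w=-\big(b\pi w|Ph_t|^2+\tfrac12\pi^2|h_t|^2\big)dt+\pi h_t\cdot dB.$$

Since $\gamma\le|h_t|\le\Delta$, the martingale term is $o(t)$ and $w$ decays exponentially. Hence $\int_0^\infty|Pm|\,dt<\infty$.

By Eq. 5, $dm=C_t(dB-bPm\,dt)$, where $C_t=\operatorname{Cov}(\nu_t)$ is bounded. The drift is absolutely integrable and $m$ is bounded, so $\int C_t\,dB$ has bounded paths on this event. A continuous local martingale almost surely converges, with finite quadratic variation, on the event that its path is bounded.

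Thus $m$ has a limit $\hat z$, and $C_t\to0$ along a sequence of times. Along that sequence $\nu_t\to\delta_{\hat z}$, so $\hat z\in K$. Finally $P\hat z=0$, so $\hat z\in K_o$. This proves Theorem 4.1. ∎

## Appendix C: The Threshold for Every Inner Loop

### C.1 Above the Threshold

Translate $x$ so that $K_o=\{0\}$. Then $|P\mu|^2\ge\rho_-|\mu|^2$ for every $\mu\in\operatorname{conv}K$.

Define the running average of posteriors by $\bar\nu'=(1+\kappa)(\nu-\bar\nu)$, with $\bar\nu(u_0)=\delta_0$. Let $\mu$ be its mean and $S=\bar\nu(|\zeta|^2)$ its second moment. Eq. 8 shows that $\bar z=\mu-bP\mu$. Consider the energy

$$V=(S-|\mu|^2)+b|P\mu|^2,$$

in which both terms are nonnegative. Differentiation gives

$$\frac{V'}{1+\kappa}=\nu\big(|\zeta|^2-2\bar z\cdot\zeta\big)-(S-|\mu|^2)+|\mu|^2-2b|P\mu|^2.$$

The first term equals $\nu(|\zeta-z|^2)-|z|^2+2n\cdot m$. Almost surely $z$ is bounded and $n\to0$. By Eq. 9 with $z^*=0$, this term has limit superior at most zero.

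The remaining terms sum to at most $-\eta V$, where $\eta=\min\{1,\,2-1/(b\rho_-)\}>0$. Hence $V'\le-(1+\kappa)\eta V+o(1)$, and $V\to0$. It follows that $\mu\to0$ and $z\to0$. Eq. 9 then gives $m\to0$, which proves Theorem 4.2(a).

### C.2 Below the Threshold

Rescale so that $|h|=1$. We prove the bound with $3\varepsilon$ in place of $\varepsilon$, and may assume $1-2b\rho>3\varepsilon$. Put

$$a=\tfrac12-b\rho-\varepsilon>\tfrac\varepsilon2,\qquad A=\log\frac{\varepsilon(1-q)}q .$$

By enlarging $C_\varepsilon$, we may also assume that $q$ is small enough that $4Aa\ge1$.

With probability $1-q$, the initial state is a noised copy of $h$. Condition on this event. In Eq. 8 take $\bar z(u_0)=h$, so that $g=h\cdot G$ is a stationary Ornstein–Uhlenbeck process of unit variance.

Let $v=h\cdot\bar z$, and let $w$ be the posterior weight of $h$. Then $v(u_0)=1$ and

$$v'=(1+\kappa)\big((1-b\rho)w-v\big),\qquad R:=\log\frac{\varepsilon w}{1-w}=A+\frac{v-1/2}{\sigma^2}+\frac g\sigma .$$

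As long as $R\ge0$, we have $w\ge1-\varepsilon$, and hence $v\ge\frac12+a$. So $R$ stays positive forever, and the run is trapped, unless at some time

$$|g|\ge A\sigma+\frac a\sigma=\beta\cosh(u-u_*),\qquad \beta=2\sqrt{Aa}\ge1,\quad u_*=\tfrac12\log(A/a). \tag{11}$$

To bound this event, let $\varphi(r)=e^{(1-\varepsilon)r^2/2}$. Both $\varphi$ and $|\varphi''-r\varphi'|$ have finite Gaussian expectations. Apply Itô's formula to $\varphi(g)$, stopped when $|g|$ reaches $r$, and use stationarity. For every unit interval $I$,

$$\mathbb P\big(\sup_I|g|\ge r\big)\le C_\varepsilon(1+\kappa)e^{-(1-\varepsilon)r^2/2}.$$

Sum over the unit intervals on both sides of $u_*$, using $\cosh^2j\ge1+j^2$. The event in Eq. 11 has probability at most $C_\varepsilon(1+\kappa)e^{-2(1-\varepsilon)Aa}$.

Finally, $2a(1-\varepsilon)\ge1-2b\rho-3\varepsilon$ and $A\ge H-C_\varepsilon$. Adding the probability $q$ of the excluded initial event proves Theorem 4.2(b). ∎

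## Appendix D: Exactness at Large Guidance

### D.1 The Residual Vanishes on Average

Fix the initial state and the Brownian path, and take $b>1$. Since $m_x$ is bounded, Eq. 8 shows that $(x,n_y)$ stays on $[u_0,u_1]$ in a compact set independent of $b$. The shift $v=y-n_y$ satisfies

$$v'=-(1+\kappa)\big(v+(b-1)m_y\big),\qquad v(u_0)=0. \tag{12}$$

Let $\xi$ denote the known part of $\zeta$, and let $\mu_u$ be the posterior at $(x,n_y)$. Its density with respect to $p$ is bounded below by a positive constant, uniformly in $u$ and $b$. The actual posterior is $\nu_u\propto e^{v\cdot\xi/\sigma^2}\mu_u$.

The function $v\mapsto\sigma^2\log\mu_u(e^{v\cdot\xi/\sigma^2})$ is convex, vanishes at zero, and has gradient $m_y$. Also $p(|\xi|\le\delta)>0$ for every $\delta>0$. Therefore

$$v\cdot m_y\ge\sigma^2\log\mu_u\big(e^{v\cdot\xi/\sigma^2}\big)\ge-\delta|v|-C_\delta,$$

where $C_\delta$ depends on the fixed path but not on $u$ or $b$.

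By Eq. 12, $|v|$ decreases whenever $|v|^2>b(\delta|v|+C_\delta)$. Hence $\sup|v|\le b\delta+\sqrt{bC_\delta}$. As $\delta$ is arbitrary, $\sup|v|=o(b)$. Integrating Eq. 12 now gives

$$\int_{u_0}^{u_1}m_y\,du\longrightarrow0\qquad(b\to\infty). \tag{13}$$

### D.2 Extreme Observations

By Eq. 13, the time average of the $\xi$-marginals of $\nu_u$ has barycenter tending to $0$. The only probability measure on a compact convex set whose barycenter is a given extreme point is the point mass there. By compactness, the time average converges weakly to $\delta_0$. Thus

$$\int_{u_0}^{u_1}\nu_u(|\xi|>\delta)\,du\to0\qquad\text{for every }\delta>0.$$

Let $M(x,\sigma,\xi)$ be the denoiser of $p(dx\mid y=\xi)$. Conditioning the posterior on $\xi$ gives

$$m_x=\int M(x,\sigma,\xi)\,\nu_u(d\xi),\qquad m_x^o=M(x,\sigma,0).$$

By weak continuity and equicontinuity of the Gaussian kernels, $M(x,\sigma,\xi)\to M(x,\sigma,0)$ as $\xi\to0$, uniformly for $(x,\sigma)$ in compact sets with $\sigma>0$. Hence $\int_{u_0}^{u_1}|m_x-m_x^o|^2du\to0$ for each fixed path. The integrand is bounded, so the expectation also tends to zero.

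Compare Eq. 2 with the system in which only the drift of $x$ is replaced by the oracle drift. By Girsanov's theorem, the KL divergence of the first path law from the second is

$$\frac{(1+\kappa)^2}{4\kappa}\,\mathbb E\int_{u_0}^{u_1}\frac{|m_x-m_x^o|^2}{\sigma^2}\,du\longrightarrow0.$$

In the second system, $x$ solves Eq. 4. Data processing and Pinsker's inequality prove Theorem 4.3(a).

### D.3 Non-Extreme Observations

Let $r=\max_{\xi\in\mathcal Y}|\xi|$. Take one hidden pixel, equal to $2r$ when $y=0$ and to $0$ otherwise. Then $p_\sigma(x\mid y_o)=\mathcal N(2r,\sigma^2)$.

The origin is a convex combination of the other points of $\mathcal Y$. So for every input $y$, some $\xi\in\mathcal Y\setminus\{0\}$ has $y\cdot\xi\ge0$. Compare the posterior weights of $(2r,0)$ and $(0,\xi)$. For $x\le r/2$, this gives

$$m_x\le2r\exp\Big(\frac{4rx-4r^2-2y\cdot\xi+|\xi|^2}{2\sigma^2}\Big)\le2re^{-r^2/2\sigma^2}.$$

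Let $\psi'=(1+\kappa)(2re^{-r^2/2\sigma^2}-\psi)$ with $\psi(u_0)=0$, so that $\psi\to0$. By Eq. 8, $x\le n_x+\psi$ until $x$ first reaches $r/2$. Hence $x<r/2$ forever on the event

$$E=\{n_x+\psi<r/2\text{ for all }u\ge u_0\}.$$

This event does not depend on the rule for $y$.

The process $n_x+\psi$ is the sum of $e^{-(1+\kappa)(u-u_0)}x(u_0)$ and an independent continuous process tending to zero. So $E$ holds whenever $x(u_0)$ lies below a finite, independent random threshold. Since $x(u_0)$ is Gaussian, $\mathbb P(E)>0$. The target probability of $\{x<r/2\}$ tends to zero with $\sigma_1$. This proves Theorem 4.3(b) with $c=\mathbb P(E)/2$. ∎

## Appendix E: The Sharp Error Rate

Since $(1+\lambda)\rho_-\ge2\Lambda$, Theorem 4.1 gives almost sure success in all three parts. Write $Z=(X,Y)$. By Eq. 3, $Z_t/t\to\hat z$.

### E.1 The KL Bound

Let $\widetilde{\mathbb P}$ be the law of Eq. 3 with the drift of $X$ replaced by $m_x^o$. Under this law, $dZ-m\,dt=(-e+(1-b)Pe)\,dt+dB$. Eq. 5 and $2b-1=\lambda$ give

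$$d\log\pi=\tfrac12\big(|e_x|^2+\lambda|e_y|^2\big)dt-e\cdot dB.$$

Since $\log\pi$ starts at $-H$ and never exceeds zero,

$$\tfrac12\,\widetilde{\mathbb E}\int_0^\infty\big(|e_x|^2+\lambda|e_y|^2\big)dt\le H.$$

By Eq. 6, $(1-\rho_-)|e_y|^2\ge\rho_-|e_x|^2$. Apply Girsanov's theorem on $[0,T]$ and let $T\to\infty$. This gives

$$\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)=\tfrac12\,\widetilde{\mathbb E}\int_0^\infty|e_x|^2dt\le\frac{(1-\rho_-)H}{1-\rho_-+\lambda\rho_-}.$$

Under $\widetilde{\mathbb P}$, the process $X$ is the exact reverse diffusion for $p_o$, so $(\lim X_t/t,\,0)$ has law $p_o$. Data processing proves Theorem 4.4(a).

### E.2 The Total Variation Upper Bound

Rescale so that $\Delta=1$. Then $\Lambda=b\gamma^2$, $|e|\le w$ and $b|Pe|^2\ge\Lambda w^2$. Put $\delta=1/\Lambda\le1$.

**Time spent on invalid images.** Let $\Phi=-\log\pi+\log(1+w/\delta)\ge0$. By Eq. 7 and concavity of the second term, the drift of $\Phi$ is at most

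$$\tfrac12|e|^2-b|Pe|^2-\frac{b\pi|Pe|^2}{w+\delta}\ \le\ -\frac\Lambda2w^2\Big(1+\frac\pi{w+\delta}\Big)\ \le\ -\frac\Lambda2\,\frac{w^2}{w+\delta}.$$

Its stochastic integrand is bounded. Taking expectations gives

$$J:=\mathbb E\int_0^\infty\frac{w^2}{w+\delta}\,dt\le\frac{2\big(H+\log(1+\Lambda)\big)}\Lambda. \tag{14}$$

**Effect on valid images.** Fix a continuous $f:K\to[0,1]$. Let $F_t=\nu_t^o(f)$ and $\chi_t=\operatorname{Cov}_{\nu_t^o}(f,\zeta)$. Then $P\chi_t=0$. Also $|\chi_t|\le1/4$, because $f$ and each unit projection of $\zeta$ have standard deviation at most $1/2$. Eq. 5 gives

$$dF=\chi\cdot(e\,dt+dB),\qquad F_0=p_o(f). \tag{15}$$

The large feedback term is absent from Eq. 15 because it is orthogonal to $\chi$.

Set $I_T=\mathbb E\int_0^T|\chi|w\,dt$. Eq. 15, together with Itô's formula for $(F-\frac12)^2$, yields

$$|\mathbb EF_T-p_o(f)|\le I_T,\qquad \mathbb E\int_0^T|\chi|^2dt\le\tfrac14+I_T.$$

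The inequality of arithmetic and geometric means gives

$$|\chi|w=|\chi|\frac{w^2}{w+\delta}+\delta|\chi|\frac w{w+\delta}\le\frac34\,\frac{w^2}{w+\delta}+\frac\delta2|\chi|^2.$$

Thus $I_T\le\frac34J+\frac\delta2(\frac14+I_T)$. Using $\delta\le1$ and Eq. 14,

$$I_T\le\tfrac32J+\tfrac\delta4\le4\,\frac{H+\log(1+\Lambda)}\Lambda.$$

Eq. 9, applied to $p_o$, shows that $F_T\to f(\hat z)$ almost surely. Let $T\to\infty$ and take the supremum over $f$. This proves Theorem 4.4(b).

### E.3 The Matching Lower Bound

Rescale so that $\Delta=4$. Then $\gamma\le2$, and $L:=b\gamma^2=16\Lambda$. Put mass $q/2$ at each of $(\pm1,0)$ and mass $1-q$ at $(1,\gamma)$, where $q=e^{-H}$. This law has margin $\gamma$ and diameter less than $4$.

Let $f$ be the indicator of $(1,0)$. Then $\chi=(\frac12\operatorname{sech}^2X,\,0)$ and $e_x=w(1-\tanh X)$. Eq. 15 gives

$$\mathbb P\big(\hat z=(1,0)\big)-\tfrac12=\tfrac12\,\mathbb E\int_0^\infty\operatorname{sech}^2(X)\,(1-\tanh X)\,w\,dt, \tag{16}$$

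and the integrand is nonnegative.

Let $E$ be the event that both coordinates of $B$ stay in $[-1,1]$ up to time one. Its probability is a positive universal constant. On $E$, we have $|X_t|\le2$ for $t\le1$. So Eq. 16 is at least a universal multiple of $\mathbb E[\mathbf 1_ES_1]$, where $S_t=\int_0^tw\,ds$.

By Eq. 3, $Y_t=B^y_t-(b-1)\gamma S_t$. On $E$, for $t\le1$,

$$\log\frac w{1-w}=\log\frac{1-q}q+X-\log\cosh X+\gamma Y-\frac{\gamma^2t}2\ \ge\ H-9-LS_t.$$

Equivalently, $(1+e^{9-H+LS_t})\,dS_t/dt\ge1$. Integrating over $[0,1]$ gives

$$S_1+\frac{e^{9-H}}L\big(e^{LS_1}-1\big)\ge1.$$

Hence either $S_1\ge1/2$, or

$$LS_1\ge\log\big(1+\tfrac12e^{-9}Le^H\big)\ge\tfrac12e^{-9}(H+\log L).$$

The last step uses $\log(1+as)\ge a\log(1+s)$ for $a\in[0,1]$. Since $L=16\Lambda\ge1+\Lambda$, substitution into Eq. 16 proves Theorem 4.4(c). ∎
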